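\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Which Link Priorities Preserve the Local Pooling Guarantee under Average Power Constraints?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The greedy energy constrained scheduler (GECS) of Sridharan and Koksal ranks links by $Q^2+U^2$, where $Q$ is a data queue and $U$ a virtual power queue. Its efficiency ratio is at least the Local Pooling Factor (LPF). We ask which other rankings have this guarantee, keeping the same power control rule and the same model of single-hop traffic, static channels and binary interference. Consider a homogeneous Lipschitz priority function that is positive for $Q>0$ and is piecewise $C^1$ or convex. We show that it has the guarantee in every network if and only if it does not increase when $(Q,U)$ is rotated toward the $U$ axis. Sufficiency extends to link-dependent priorities, and yields the LPF guarantee for Greedy Max-weight. Among the rankings $Q^k+\kappa U^k$ with $k\ge1$ and $\kappa>0$, only those with $k=2$ and $\kappa\le1$ qualify. Each of the others has arbitrarily small efficiency ratio on networks with LPF one, for suitable network sizes and convex rate-power curves.
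\end{abstract}

\section{Introduction}

A transmitter with an average power budget has two backlogs to control: the data $Q$ that it has yet to send, and the energy $U$ that it has overspent. Neely's policy \cite{Neely} values a transmission at rate $r$ and power $p$ by $Qr-Up$, and activates the schedule of largest total value. It is throughput optimal, but solves a maximum weight independent set problem in each slot. Sridharan and Koksal \cite{SK} proposed a greedy substitute, GECS, which visits links in decreasing order of $Q^2+U^2$ and lets each choose its power by Neely's rule. They showed that GECS supports at least a fraction $\sigma^*$ of the stability region, where $\sigma^*$ is the Local Pooling Factor (LPF). In this paper we ask how much of that guarantee is due to the particular ranking $Q^2+U^2$.

One might expect any norm of $(Q,U)$ to work equally well. Consider, however, a link in state $(1000,100)$ that sends $100$ packets using $200$ units of energy. The transmission has positive value and moves the link to $(900,300)$. This lowers $Q^2+U^2$ but raises $Q+U$. Under the second ranking, using the channel strengthens the link's claim to it. We show that this feedback decides whether the guarantee holds. For homogeneous priorities, under the mild regularity assumptions of Sections~\ref{sec:sched} and~\ref{sec:perf}, we prove the following.
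\begin{itemize}
\item The LPF guarantee holds if no link's priority increases when $(Q,U)$ is rotated toward the $U$ axis. This includes Greedy Max-weight (GMW), which was simulated in \cite{SK} but left without an LPF analysis.
\item A common priority that violates this condition loses throughput already on some pair of interfering AWGN links, although the LPF there is one.
\item For rankings such as $Q+U$, $\max(Q,U)$ and $Q^2+1.01\,U^2$, no positive fraction of the stability region is guaranteed over all networks with LPF one and convex rate-power curves.
\end{itemize}
Since $Q^2+U^2$ is rotation invariant, GECS lies exactly on the boundary of the class of rankings that work.

Local pooling was introduced by Dimakis and Walrand \cite{DW} for Longest Queue First (LQF) scheduling, and the LPF by Joo, Lin and Shroff \cite{JLS}. Later work identified graphs with LPF one \cite{Birand}, refined the guaranteed region \cite{LBX}, and treated delay-based weights \cite{JJS} and fading \cite{RSS,SKfade}. These studies have no power budgets. With budgets, the bound previously available for GMW comes from the imperfect scheduling argument of \cite{LS}. It equals the approximation ratio of the greedy schedule, which is $1/2$ under node-exclusive interference and the reciprocal of the interference degree in general. A related factor $2+\epsilon$ for energy minimization appears in \cite{LLS}. Our bound makes GMW throughput optimal whenever the LPF is one, for example on tree networks under $K$-hop interference \cite{JLS}.

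Families of weights that preserve throughput optimality are known for exact Max-weight scheduling \cite{Meyn}. Instability caused by links that keep the channel too long is known for queue-based random access \cite{GBW}. We know of no earlier necessary and sufficient condition on the priorities of a greedy scheduler with power control.

Sections~\ref{sec:model} and~\ref{sec:sched} give the model and the schedulers. Section~\ref{sec:perf} states the results, and the two theorems are proved in the appendices.

\section{System Model}\label{sec:model}

We use the model of \cite{SK}. A finite set $\mathcal E$ of links carries single-hop traffic in slotted time. Interference is a symmetric relation, and two interfering links cannot transmit together. Link $l$ has finitely many nonzero power levels $p$, whose rates $r>0$ lie on a fixed convex rate-power curve. We identify a level with the vector $d=(r,-p)$, and write $\mathcal D_l$ for the set of levels of link $l$. An AWGN link is one whose curve has the form $r=W\ln(1+c_0p)$ with $W,c_0>0$.

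The state $X_l=(Q_l,U_l)$ of link $l$ evolves as
\begin{align*}
Q_l(t+1)&=[Q_l(t)-r_l(t)]^++A_l(t),\\
U_l(t+1)&=[U_l(t)-B_l(t)]^++p_l(t),
\end{align*}
where $r_l(t)=p_l(t)=0$ if the link is silent. The \emph{inputs} $(A_l(t),B_l(t))_{l\in\mathcal E}$ are nonnegative and i.i.d.\ over slots. Their means are the arrival rates $\lambda_l>0$ and the power budgets $P_l>0$. The choice $B_l(t)\equiv P_l$ is allowed.

The stability region $\Lambda$ consists of the vectors $\lambda$ for which some distribution over feasible schedules gives every link $l$ a mean rate above $\lambda_l$ and a mean power of at most $P_l$. We say that a scheduler \emph{stabilizes} $\lambda$ if, for every input law with the given means, the following hold from every initial state: $X(t)/t\to0$ almost surely, and a fixed bounded set is reached in finite mean time. The first property implies that all arrival rates are delivered and all budgets are met. The \emph{efficiency ratio} is the supremum of the $\gamma\le1$ for which every $\lambda\in\gamma\Lambda$ is stabilized.

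We write a nonzero link state in polar form as
\[
x=(q,u)=|x|\,e(\theta),\qquad e(\theta)=(\cos\theta,\sin\theta),
\]
and call $\theta\in[0,\pi/2]$ its \emph{angle}. The \emph{weight} of link $l$ is
\[
w_l(x)=\max_{d\in\mathcal D_l\cup\{0\}}\ip{x}{d}.
\]
A level that attains this maximum is \emph{optimal} at $x$. Optimality depends only on the angle.

\section{Greedy Scheduling with General Priorities}\label{sec:sched}

A \emph{priority} for link $l$ is a Lipschitz function $\phi_l:\mathbb R_+^2\to\mathbb R_+$ of the form
\[
\phi_l(x)=|x|\,g_l(\theta)
\]
that is positive wherever $w_l$ is. We call $g_l$ its \emph{profile}. A \emph{common priority} is a single such function $\phi$, used by all links, whose profile $g$ is positive on $[0,\pi/2)$. Only the order of the priorities matters, so the ranking $Q^k+\kappa U^k$ is represented by its $k$th root.

In each slot the scheduler starts with all links available and proceeds as follows.
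\begin{itemize}
\item[(1)] Take an available link $l$ with the largest $\phi_l(X_l)$, and mark it unavailable.
\item[(2)] Choose $d\in\mathcal D_l\cup\{0\}$ to maximize $\ip{X_l}{d}$.
\item[(3)] If $d\ne0$, let $l$ transmit at level $d$ and mark all links that interfere with $l$ unavailable.
\item[(4)] Return to step 1 if any link is available.
\end{itemize}
As in Example 1 of \cite{SK}, a link that chooses silence does not block its neighbors. Ties may be broken by any rule that does not anticipate the inputs.

GECS has profile $g\equiv1$. GMW has $\phi_l=w_l$. LQF with the same power control has $\phi=q$, that is, $g=\cos\theta$. The next example shows what goes wrong with $\phi=q+u$.

\begin{example}\label{ex}
Take two interfering links, each with the two levels $(r,p)=(1,1)$ and $(100,200)$. Let $A_l\equiv40$ and $B_l\equiv100$. Alternating at the high level gives each link rate $50$ within its budget, so the load is at most $80\%$. Rank by $Q+U$, and put
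\[
\Phi=Q_1+Q_2+\max_l\,(Q_l+U_l).
\]
Suppose that $\Phi\ge2000$ and that $Q_l>U_l$ for both links. The link of highest priority has positive weight, so it transmits, and it has $Q\ge\Phi/6>320$.

The inequalities $Q_l>U_l$ survive the slot. This is clear for silence and for the low level. The high level is used only if $U\le Q/2$, and then the new queues are $Q-60$ and $\max(U+100,200)<Q-60$.

In this slot $Q_1+Q_2$ changes by $80-r$, and the maximum changes by at least $p-r-60$. Hence $\Phi$ grows by at least $20+p-2r$, which is $19$ or $20$. By induction this happens in every slot. Since $\Phi\le3(Q_1+Q_2)$, the data backlog grows linearly.
\end{example}

The geometry behind the example is simple. A transmission moves the state in the direction $-d$. This increases the angle and, to first order, does not increase $|x|$, because step 2 ensures $\ip xd\ge0$. If the profile is nonincreasing, service therefore cannot raise a link's priority to first order. If the profile increases somewhere, a level nearly tangent to the circle at that angle does raise it.

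\section{Performance Characterization}\label{sec:perf}

\begin{defn}[\cite{JLS}]
For nonempty $L\subseteq\mathcal E$, let $\mathcal M_L$ be the convex hull of the indicator vectors of the maximal non-interfering subsets of $L$. The LPF $\sigma^*$ is the largest $\sigma$ such that, for all $L$ and all $\mu,\nu\in\mathcal M_L$, some $l\in L$ has $\nu_l\ge\sigma\mu_l$.
\end{defn}

We call a network a \emph{clique} if every two links interfere. A clique has $\sigma^*=1$, since the entries of each vector in $\mathcal M_L$ sum to one.

\begin{thm}\label{thm:pos}
If every profile $g_l$ is nonincreasing, the greedy scheduler stabilizes every $\lambda\in\sigma^*\Lambda$.
\end{thm}

The case $g_l\equiv1$ is the theorem of \cite{SK}. The profile of GMW is a maximum of zero and the decreasing functions $r\cos\theta-p\sin\theta$, and that of LQF is $\cos\theta$. This gives two further cases.

\begin{cor}
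GMW, and LQF with the power control of step 2, have efficiency ratio at least $\sigma^*$.
\end{cor}

Theorem~\ref{thm:pos} is proved in Appendix~\ref{app:pos}. The arguments of \cite{DW,JLS,SK} use the largest priority as a Lyapunov function. This fails for GMW, because a link that receives its share of the slots can still gain weight as its virtual queue drains. We instead use a function that dominates the priority. Where the two agree, local pooling applies. Elsewhere the function decreases whether or not the link is served.

For the converse, we say that $g$ \emph{rises} on $(\alpha,\beta)$ if $\operatorname{ess\,inf}_Jg'>0$ for every compact interval $J\subset(\alpha,\beta)$. We say that the scheduler \emph{diverges} at $\lambda$ if, for every input law with the given means, the event
\begin{equation}\label{eq:div}
\liminf_{t\to\infty}\frac1t\sum_lQ_l(t)>0
\end{equation}
has
\begin{itemize}
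\item probability at least $1/2$ whenever $U(0)=0$ and $\sum_lQ_l(0)$ is large enough, and
\item probability one from every initial state if some $A_l$ has unbounded support, as with Poisson arrivals.
\end{itemize}

\begin{thm}\label{thm:neg}
Let $\phi$ be a common priority whose profile rises on $(\alpha,\beta)$, where $0\le\alpha<\beta\le\pi/2$.
\begin{itemize}
\item[(a)] For every $\gamma$ with $\tan\alpha/\tan\beta<\gamma<1$, there is a clique, with suitable convex rate-power curves and budgets, on which the scheduler diverges at some $\lambda\in\gamma\Lambda$. Here $\tan(\pi/2)=\infty$.
\item[(b)] For some $\gamma<1$, the same conclusion holds for a clique of two AWGN links with at most three nonzero power levels each.
\end{itemize}
\end{thm}

The proof, in Appendix~\ref{app:neg}, generalizes the function $\Phi$ of Example~\ref{ex}. Together the theorems answer our question.

\begin{cor}\label{cor:iff}
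For a common priority $\phi$ that is convex or has a piecewise $C^1$ profile, the following are equivalent.
\begin{itemize}
\item[(i)] The profile is nonincreasing, that is, $q\,\partial_u\phi\le u\,\partial_q\phi$ almost everywhere.
\item[(ii)] The efficiency ratio is at least $\sigma^*$ in every network.
\item[(iii)] The efficiency ratio is one for every pair of interfering AWGN links.
\end{itemize}
\end{cor}

\begin{proof}
Theorem~\ref{thm:pos} shows that (i) implies (ii), and (iii) is a special case of (ii). If (i) fails, then $g'>0$ on a set of positive measure. Under either hypothesis, the right derivative of $g(\theta)=\phi(1,\tan\theta)\cos\theta$ is continuous outside a countable set. So $g$ rises on some interval, and (iii) fails by Theorem~\ref{thm:neg}(b).
\end{proof}

The ratio in Theorem~\ref{thm:neg}(a) is zero if the profile rises next to either axis. This gives an all-or-nothing statement for weighted norms.

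\begin{cor}\label{cor:norms}
Rank links by $Q^k+\kappa U^k$, with $k\ge1$ and $\kappa>0$. If $k=2$ and $\kappa\le1$, the efficiency ratio is at least $\sigma^*$ in every network. In every other case, and for the ranking $\max(Q,\kappa U)$, the infimum of the efficiency ratio over cliques is zero.
\end{cor}

\begin{proof}
The derivative of $\cos^k\theta+\kappa\sin^k\theta$ has the sign of $\kappa\tan^{k-2}\theta-1$. If $k=2$, the profile is nonincreasing for $\kappa\le1$ and rises on $(0,\pi/2)$ for $\kappa>1$. If $k<2$, it rises on some $(0,\beta)$. If $k>2$, it rises on some $(\alpha,\pi/2)$, as does $\max(\cos\theta,\kappa\sin\theta)$. Apply Theorems~\ref{thm:pos} and~\ref{thm:neg}(a).
\end{proof}

\section{Conclusion}

Within the class of Corollary~\ref{cor:iff}, a ranking keeps the LPF guarantee exactly when it is nonincreasing along circles in the $(Q,U)$ plane. GECS meets this condition with equality, and any extra weight on $U^2$ destroys its worst-case guarantee. GMW and LQF meet the condition as well.

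Our results concern throughput, and do not address the smaller queues that GECS showed against GMW in the simulations of \cite{SK}. The networks in Theorem~\ref{thm:neg}(a) may be large and use specially chosen curves. We have not determined the worst efficiency ratio for AWGN links alone, or for profiles that rise only away from the axes.

\appendices

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

We use fluid limits \cite{Dai} and the pooling argument of \cite{DW,JLS}. Inequality \eqref{eq:radial} below is the estimate underlying the analysis of GECS in \cite{SK}. Fix $\lambda\in\sigma^*\Lambda$ and put $b_l=(\lambda_l,-P_l)$.

\subsection{The share of slots that a link needs}

Take a distribution over schedules that shows $\lambda/\sigma^*\in\Lambda$. Let $\pi_l$ be the probability that $l$ transmits, and let $\bar r_l,\bar p_l$ be its mean rate and power given that it does. Put $\tau_l=\lambda_l/\bar r_l$. Then
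\[
\eta:=\min_l(\sigma^*\pi_l-\tau_l)>0,\qquad \tau_l\bar p_l<P_l.
\]
Hence $\bar r_l/\bar p_l>\lambda_l/P_l$, and for all $x=(q,u)\in\mathbb R_+^2$,
\begin{equation}\label{eq:bw}
\ip{x}{b_l}\le\tau_l(q\bar r_l-u\bar p_l)\le\tau_lw_l(x).
\end{equation}
The restriction of $\pi$ to any $L$ is dominated by a vector in $\mathcal M_L$. By the definition of $\sigma^*$,
\begin{equation}\label{eq:pool}
\forall\,\nu\in\mathcal M_L\ \ \exists\,l\in L:\quad\nu_l\ge\tau_l+\eta.
\end{equation}

\subsection{The Lyapunov function}

Fix a link and drop its index. Call a level \emph{costly} if $r/p\le\lambda/P$, and \emph{thrifty} otherwise. A thrifty level exists because $\bar r/\bar p>\lambda/P$. Choose $\psi\in(0,\pi/2)$ such that $\lambda/P<\tan\psi<r/p$ for all thrifty levels. Then
\begin{equation}\label{eq:psi}
\ip{e(\psi)}{b}<0<\ip{e(\psi)}{d}\quad\text{for all thrifty }d.
\end{equation}
Let $\theta^*$ be the largest angle at which a costly level is optimal, or $0$ if there is none. An optimal level has $\ip{e(\theta)}d\ge0$, so $\tan\theta^*\le\lambda/P$ and $\theta^*<\psi$. Since $w(e(\theta))$ is nonincreasing, \eqref{eq:psi} gives
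\[
w^*:=w(e(\theta^*))>0,\qquad g^*:=g(\theta^*)>0.
\]

At angles above $\theta^*$, all optimal levels are thrifty. We claim that a level $(r,-p)$ that is optimal at an angle $\theta<\theta^*$ satisfies
\begin{equation}\label{eq:high}
\tau r\ge\lambda,\qquad\tau p\ge P.
\end{equation}
Put $y=\tan\theta$ and $y'=\tan\theta^*$, and let $(r',-p')$ be costly and optimal at $\theta^*$. Then
\[
r-yp\ge r'-yp',\qquad r'-y'p'\ge r-y'p.
\]
Adding these gives $p\ge p'$. Since $r'-y'p'\ge0$, the second inequality now gives $r/p-y'\le r'/p'-y'$. So $(r,-p)$ is costly, and $p/r>\bar p/\bar r$. By optimality,
\[
r(1-yp/r)\ge\bar r(1-y\bar p/\bar r)\ge\bar r(1-yp/r).
\]
The left side is positive because $w(e(\theta))\ge w^*$. Hence $r\ge\bar r$, which is $\tau r\ge\lambda$. Finally $\tau p\ge\tau rP/\lambda\ge P$, proving \eqref{eq:high}.

Define $V(0)=0$ and
\[
V(x)=\begin{cases}
\phi(x),&\theta\le\theta^*,\\[2pt]
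g^*\max\Big\{|x|,\dfrac{\ip{x}{e(\psi)}}{\cos(\psi-\theta^*)}\Big\},&\theta\ge\theta^*.
\end{cases}
\]
This function is continuous and homogeneous. As $g$ is nonincreasing,
\begin{equation}\label{eq:dom}
V(x)\ge\phi(x),\qquad V(x)\ge g^*|x|.
\end{equation}
We write $V_l$ for the function belonging to link $l$.

\subsection{Drift of the fluid limits}

Consider sample paths indexed by $N\to\infty$, with $|X(0)|\le N$, whose scaled cumulative inputs converge to $\lambda_lt$ and $P_lt$ uniformly on compact sets. Along a subsequence, $X(\lfloor Nt\rfloor)/N$ converges in the same sense to a Lipschitz path $x(t)$. So does the scaled number of slots in which link $l$ has used level $d$. Let $s_{l,d}(t)$ be the derivative of that limit, and put $s_l=\sum_ds_{l,d}\le1$. At almost every $t$ with $x_l(t)\ne0$,
\begin{equation}\label{eq:fluid}
\dot x_l=b_l-\sum_{d\in\mathcal D_l}s_{l,d}\,d+(0,z_l),\quad z_l\ge0,\quad z_lu_l=0,
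\end{equation}
and $s_{l,d}>0$ only if $d$ is optimal at $x_l(t)$. The data queue needs no boundary term, since a link with $q_l=0<u_l$ is silent at nearby times. From \eqref{eq:fluid} and \eqref{eq:bw},
\begin{align}
\tfrac{d}{dt}|x_l|&=\ip{e(\theta_l)}{b_l}-s_lw_l(e(\theta_l))\notag\\
&\le(\tau_l-s_l)\,w_l(e(\theta_l)).\label{eq:radial}
\end{align}

Let $\mathcal V(t)=\max_lV_l(x_l(t))$ and
\[
\epsilon=\min_l\,g_l^*\min\{-\ip{e(\psi_l)}{b_l},\ \eta w_l^*/2\}>0.
\]
We show that if $t>0$ and $\mathcal V(t)>0$, then
\begin{equation}\label{eq:back}
\mathcal V(t-h)\ge\mathcal V(t)+\epsilon h\quad\text{for all small }h>0.
\end{equation}
Let $L$ be the set of links that attain the maximum at time $t$.

\emph{Case 1: some $l\in L$ has $\theta_l(t)>\theta_l^*$.} Near time $t$ this link has $z=0$ and uses only thrifty levels. By \eqref{eq:psi} and \eqref{eq:fluid},
\[
\tfrac d{dt}\ip{x}{e(\psi)}\le\ip{e(\psi)}{b}.
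\]
This gives \eqref{eq:back} if the linear term attains the maximum defining $V(x(t))$. Otherwise $V(x(t))=g^*|x(t)|$ and $\cos(\psi-\theta(t))<\cos(\psi-\theta^*)$, which forces $\theta(t)>\psi$. Near $t$ we then have $\frac d{dt}|x|\le\ip{e(\theta)}b\le\ip{e(\psi)}b$, and \eqref{eq:back} follows again.

\emph{Case 2: every $l\in L$ has $\theta_l(t)\le\theta_l^*$.} At time $t$, for $l\in L$ and $j\notin L$, \eqref{eq:dom} gives
\[
\phi_l(x_l)=\mathcal V>V_j(x_j)\ge\phi_j(x_j),
\]
and also $w_l(x_l)>0$. So for small $h$ and large $N$, in every slot corresponding to $[t-h,t]$, the links of $L$ are visited first and none of them chooses silence. Those that transmit form a maximal non-interfering subset of $L$. The average $\nu$ of $(s_l)_{l\in L}$ over $[t-h,t]$ therefore lies in $\mathcal M_L$.

By \eqref{eq:pool}, some $l\in L$ has $\nu_l\ge\tau_l+\eta$. Consider this link and drop its index. Integrating \eqref{eq:radial}, and using the continuity of $w(e(\theta(\cdot)))$ at $t$, we get
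\begin{equation}\label{eq:shrink}
|x(t-h)|-|x(t)|\ge\eta w^*h-o(h).
\end{equation}
We next show that
\begin{equation}\label{eq:angle}
V(x(t-h))\ge g(\theta(t))\,|x(t-h)|.
\end{equation}
If $\theta(t)=\theta^*$, this is \eqref{eq:dom}. If $\theta(t)<\theta^*$, then for small $h$ all levels used during $[t-h,t]$ satisfy \eqref{eq:high}. The link transmits for at least a fraction $\tau$ of this interval, so \eqref{eq:fluid} gives $q(t)\le q(t-h)$ and $u(t)\ge u(t-h)$. Thus $\theta(t-h)\le\theta(t)$, and \eqref{eq:angle} follows from the monotonicity of $g$.

Since $V(x(t))=g(\theta(t))|x(t)|$ and $g(\theta(t))\ge g^*$, inequalities \eqref{eq:shrink} and \eqref{eq:angle} prove \eqref{eq:back}.

\subsection{Stability}

Suppose that $\mathcal V(t)>0$. The set of $t'\in[0,t]$ with $\mathcal V(t')\ge\mathcal V(t)+\epsilon(t-t')$ is closed and nonempty, and by \eqref{eq:back} its least element is $0$. Hence $\mathcal V(t)\le[\mathcal V(0)-\epsilon t]^+$ for all $t$. So there is a constant $T$ such that every fluid limit vanishes for $t\ge T|x(0)|$.

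For a fixed initial state, all fluid limits start at zero and stay there. The strong law of large numbers then gives $X(t)/t\to0$ almost surely.

Next take any sequence of initial states with $N=|X(0)|\to\infty$, with any tie-breaking rules, driven by the same inputs. Then $|X(\lceil TN\rceil)|/N\to0$ almost surely. These variables are uniformly integrable, being bounded by a constant plus a multiple of a sample mean of the arrivals. So there is $N_0\ge1$ such that
\[
\mathbb E\,\big|X(\lceil T|X(0)|\rceil)\big|\le|X(0)|/2\quad\text{if }|X(0)|\ge N_0.
\]
Iterating this bound shows that $\{|X|<N_0\}$ is reached in mean time at most $2(T+1)|X(0)|$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

We describe a family of cliques, prove divergence for them, and then choose the parameters for parts (a) and (b).

\subsection{The networks}

Let $J\subset(\alpha,\beta)$ be a compact interval. Put
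\[
G=\max g,\qquad c=\min\{\operatorname*{ess\,inf}_Jg',\ \tfrac12\min_Jg\}>0,
\]
and fix $\zeta\in(0,\pi/2)$ with $c\cos\zeta-G\sin\zeta\ge c/2$. Take angles
\[
a_0<a_1<a_2<\psi<a_3<a_4\quad\text{in }J.
\]
The \emph{direction} of a level $d=(r,-p)$ is $\xi(d)=\arctan(r/p)$, so that
\[
\ip{e(\theta)}d=|d|\sin(\xi(d)-\theta).
\]
A finite set $\mathcal D$ of levels is a \emph{ladder} if its largest direction is $a_3$ and, whenever $d\in\mathcal D$ maximizes $\ip{e(\theta)}{\cdot}$ over $\mathcal D\cup\{0\}$,
\begin{align}
\theta\ge a_0&\ \Longrightarrow\ \xi(d)\le\theta+\zeta,\label{eq:L1}\\
\theta<a_1&\ \Longrightarrow\ \xi(d)\le a_2.\label{eq:L2}
\end{align}

Take a ladder $\mathcal D$, numbers $K>0$ and $\rho\in(0,1)$, and a level $d_*=(r_*,-p_*)$ of length $\delta$ and direction at least $a_4$. The clique has links $0,1,\dots,n$, where $n\ge1$, with
\begin{align*}
\mathcal D_0&=\{d_*\},&(\lambda_0,P_0)&=(\rho r_*,2p_*),\\
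\mathcal D_l&=K\mathcal D\cup\{d_*\},&(\lambda_l,P_l)&=(\sin\psi,\cos\psi)
\end{align*}
for $l\ge1$. For all large $K$,
\begin{equation}\label{eq:load}
\lambda\in\gamma\Lambda\quad\text{if }\gamma>\max\{\rho,\ \tan\psi/\tan a_3\}.
\end{equation}
To see this, give link $0$ a fraction of the slots slightly above $\rho/\gamma<1$. Let each other link use its level of direction $a_3$ often enough to obtain a rate slightly above $\sin\psi/\gamma$. Its mean power is then slightly above $\sin\psi/(\gamma\tan a_3)<\cos\psi$, and it uses a fraction $O(1/K)$ of the slots.

Let $\chi(\theta)$ be $0$ for $\theta\le a_0$, $1$ for $\theta\ge a_1$, and linear in between. Then $(\chi g)'\ge c$ almost everywhere on $[a_0,a_4]$. Define
\[
h_0=\frac2c\,\phi,\qquad h_1=\dots=h_n=\frac2c\,\chi\phi.
\]
Let $M>0$ be a Lipschitz constant for these functions, and put $\epsilon=\sin(\psi-a_2)$. Both constants depend only on $\phi$, $J$ and the angles.

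\begin{lem}\label{lem}
The scheduler diverges on this clique, for every $K>0$, provided that
\begin{gather}
\delta<\sin\psi\sin a_3,\qquad(1+4M)\delta\le\epsilon/4,\label{eq:delta}\\
2M(1-\rho)\le n\epsilon/4.\label{eq:n}
\end{gather}
\end{lem}

\subsection{Proof of Lemma~\ref{lem}}

Define
\[
\Phi(X)=\sum_{l=1}^n\ip{X_l}{e(a_2)}+\max_{0\le l\le n}h_l(X_l)+\frac{2M}{r_*}Q_0.
\]
Choose $R_0$ so large that, for every level $d$ and every $x$ with $|x|\ge R_0$ and angle below $a_4$, the point $x-d$ lies in $\mathbb R_+^2$ and its angle exceeds that of $x$ by at most $\min\{\zeta,a_4-a_3\}$. Call a state \emph{regular} if every link of highest priority has norm at least $R_0$ and angle below $a_4$.

In any slot, let $i=i(t)$ be a link that maximizes $h_l(X_l)$. We take $i$ to be the transmitting link if that link is a maximizer.

\emph{Step 1: one slot from a regular state.} The first link visited, say $j$, has $\ip{X_j}{d_*}>0$. It therefore transmits, at some level $d$, and all other links are silent. Let $\theta$ be its angle. Since $j$ has highest priority and $h_l\le2\phi/c$ for all $l$, we have $i=j$ if $j=0$ or $\theta\ge a_1$.

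Put $Y_j=X_j-d$ and $Y_l=X_l$ for $l\ne j$. We claim that
\begin{equation}\label{eq:service}
h_i(Y_i)-h_i(X_i)-\mathbf 1_{\{j\ge1\}}\ip d{e(a_2)}\ge-(1+M)\delta.
\end{equation}
For $d=d_*$ this follows from the Lipschitz bound. Otherwise $j\ge1$ and $d\in K\mathcal D$, and its direction $\xi$ satisfies $\theta\le\xi\le a_3$.

Suppose that $\theta\ge a_0$. By \eqref{eq:L1} and the choice of $R_0$, every angle $\theta'$ on the segment from $X_j$ to $Y_j$ lies in $[a_0,a_4]$ and satisfies $|\xi-\theta'|\le\zeta$. The derivative of $h_j$ with respect to length along the segment is, almost everywhere,
\[
\frac2c\big[(\chi g)'(\theta')\cos(\xi-\theta')-(\chi g)(\theta')\sin(\xi-\theta')\big]\ge1.
\]
Hence $h_j(Y_j)\ge h_j(X_j)+|d|$. If instead $\theta<a_0$, then $h_j(Y_j)\ge0=h_j(X_j)$. In both cases no $h_l$ decreases.

Now if $\theta<a_1$, then \eqref{eq:L2} gives $\ip d{e(a_2)}\le0$. If $\theta\ge a_1$, then $i=j$, and the gain $|d|$ in $h_i$ is at least $\ip d{e(a_2)}$. Either way the left side of \eqref{eq:service} is nonnegative, which proves the claim.

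The next state is $X_l(t+1)=Y_l+(A_l,-\min\{U_l,B_l\})$. Bound the maximum in $\Phi(X(t+1))$ from below by its $i$th term, and recall that $j=0$ implies $i=0$. With \eqref{eq:service}, this gives
\begin{equation}\label{eq:step}
\Phi(X(t+1))-\Phi(X(t))\ge\Delta_{i(t)}(t),
\end{equation}
where, in terms of the inputs of slot $t$,
\begin{align*}
\Delta_i={}&\sum_{l=1}^n(A_l\cos a_2-B_l\sin a_2)+\frac{2M}{r_*}A_0\\
&-M(A_i+B_i)-2M\mathbf 1_{\{i=0\}}-(1+M)\delta.
\end{align*}
The mean of $A_i+B_i$ is at most $2$ for $i\ge1$, and at most $3\delta$ for $i=0$. So for every fixed $i$, \eqref{eq:delta} and \eqref{eq:n} give
\begin{equation}\label{eq:mean}
\mathbb E\Delta_i\ge n\epsilon-2M(1-\rho)-(1+4M)\delta\ge\epsilon/2.
\end{equation}

\emph{Step 2: links with large angle are small.} Put $f_0=U_0$ and, for $l\ge1$,
\[
f_l=U_l\cos a_3-Q_l\sin a_3=|X_l|\sin(\theta_l-a_3).
\]
Every link with angle at least $a_4$ satisfies
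\begin{equation}\label{eq:wide}
|X_l|\sin(a_4-a_3)\le f_l.
\end{equation}
Let $D$ be the largest length of a level in the network. No $f_l$ grows by more than $D$ in one slot, and a link $l\ge1$ with $f_l>0$ can use no level but $d_*$. Therefore, in every state,
\[
f_l(t+1)\le\max\{D,\ f_l(t)+\omega_l(t)\},
\]
where $\omega_0=p_*-B_0$ and $\omega_l=\delta-A_l\sin a_3$ for $l\ge1$. It follows that $f_l\le D+W_l$, where
\[
W_l(0)=[f_l(0)]^+,\qquad W_l(t+1)=[W_l(t)+\omega_l(t)]^+.
\]
Each $\omega_l$ has negative mean, so $W_l$ is a stable Lindley recursion. Thus $W_l(t)/t\to0$ almost surely, and $W_l(t)$ converges in law to a finite limit that does not depend on $W_l(0)$.

We claim that, for a small enough constant $\epsilon'>0$, every state with
\begin{equation}\label{eq:reg}
\max\{1,f_0,\dots,f_n\}\le\epsilon'\Phi
\end{equation}
is regular. Choose $C$ with $\Phi\le C\max_l|X_l|$, and put $g_-=\min_{[0,a_4]}g>0$. By \eqref{eq:wide} and \eqref{eq:reg}, a link of largest norm has angle below $a_4$ when $\epsilon'$ is small. Its priority is then at least $g_-\Phi/C$. So every link of highest priority has norm at least $g_-\Phi/(CG)$. For small $\epsilon'$, this norm is at least $R_0$, and \eqref{eq:wide} again forces an angle below $a_4$. This proves the claim. The link of largest norm also shows that \eqref{eq:reg} implies
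\begin{equation}\label{eq:data}
\sum_lQ_l\ge(\Phi/C)\cos a_4.
\end{equation}

\emph{Step 3: linear growth.} Fix $F\ge0$ and consider initial states with $\max_lf_l(0)\le F$. The index $i(t)$ is determined before the inputs of slot $t$. So for each $i$, the values $\Delta_i(t)$ at the successive slots with $i(t)=i$ form an initial segment of an i.i.d.\ sequence whose mean satisfies \eqref{eq:mean}. Apply the strong law to these $n+1$ sequences, and bound each $W_l$ by the recursion started at $F$. We obtain a constant $Z\ge1$, the same for all these initial states, such that with probability at least $1/2$, for all $t\ge0$,
\[
\sum_{s<t}\Delta_{i(s)}(s)\ge\frac{\epsilon t}4-Z,\qquad\max_lf_l(t)\le Z+\frac{\epsilon'\epsilon t}4.
\]
Suppose that this event occurs and that $\Phi(X(0))\ge Z+Z/\epsilon'$. Then
\[
\Phi(X(t))\ge Z/\epsilon'+\epsilon t/4\quad\text{for all }t.
\]
Indeed, if this holds up to time $t$, then all states so far satisfy \eqref{eq:reg} and are regular. Summing \eqref{eq:step} gives the bound at time $t+1$. By \eqref{eq:data}, the event \eqref{eq:div} occurs. Since $\Phi$ is at least a positive multiple of $\sum_lQ_l$, the case $F=0$ proves the first requirement of divergence.

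Now let some $A_l$ have unbounded support. By Step 2, we can choose $F$ so that, from any initial state, $\max_lf_l(t)\le F-D$ with probability at least $1/2$ for all large $t$. From such a state, one sufficiently large arrival produces a state with $\max_lf_l\le F$ and $\Phi\ge Z+Z/\epsilon'$. That arrival has a fixed probability $\varpi>0$. Hence \eqref{eq:div} has conditional probability at least $\varpi/4$ given any finite history. By L\'evy's zero-one law it has probability one. \hfill$\square$

\subsection{Proof of part (a)}

Choose $\psi<a_3$ in $(\alpha,\beta)$ with $\tan\psi<\gamma\tan a_3$. Choose the other angles in $(\alpha,\beta)$ in the required order, and let $J=[a_0,a_4]$. Divide $[a_0,a_3]$ by equally spaced points $\xi_m=a_0+ms$, $0\le m\le N$, where $\xi_N=a_3$ and
\[
2s\le\min\{\zeta,\ a_2-a_1,\ a_0\}.
\]
Take $H>1/\sin s$, and let $d_m$ be the level with direction $\xi_m$ and length $H^{-m}$.

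If $m\ge1$ and $\theta\le\xi_m-2s$, then
\[
\ip{e(\theta)}{d_{m-1}}\ge H^{1-m}\sin s>|d_m|.
\]
So $d_m$ can be a maximizer only when $\xi_m<\theta+2s$, which gives \eqref{eq:L1} and \eqref{eq:L2}. Both conditions are immediate for $d_0$. Thus $\mathcal D=\{d_0,\dots,d_N\}$ is a ladder.

Give $d_*$ the direction $a_4$ and a length $\delta$ satisfying \eqref{eq:delta}. Put $\rho=\gamma/2$, choose $n$ to satisfy \eqref{eq:n}, and then take $K$ large. Among the levels in $K\mathcal D\cup\{d_*\}$ and silence, $Kd_m$ is the unique maximizer at the angle $\xi_m-s$, and $d_*$ is the unique maximizer at $a_3$. The levels are therefore the vertices of a convex piecewise linear rate-power curve through the origin. Now \eqref{eq:load} and Lemma~\ref{lem} give (a).

\subsection{Proof of part (b)}

Fix a compact interval $J\subset(\alpha,\beta)$ with an interior point $a$. This fixes $\zeta$. Let $\mathcal D$ consist of the levels with powers $s$ and $2s$ on the curve $r=\ln(1+p\tan a)$. Let $a_3$ and $a_2$ be their respective directions, and let $\tan a_1$ be the slope $\Delta r/\Delta p$ of the chord between them. Strict concavity gives $a_1<a_2<a_3<a$, and all three angles tend to $a$ as $s\to0$.

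For small $s$ we can therefore choose $a_0<a_1$ in $J$ with $a-a_0\le\zeta$, which gives \eqref{eq:L1}. At angles below $a_1$ the higher level is strictly better than the lower one, which gives \eqref{eq:L2}. So $\mathcal D$ is a ladder. Choose any $\psi\in(a_2,a_3)$ and $a_4\in(a_3,a)$.

Put $n=1$, and choose $\delta$ and $\rho<1$ to satisfy \eqref{eq:delta} and \eqref{eq:n}. The levels $K\mathcal D$ lie on the AWGN curve
\[
r=K\ln\big(1+(p/K)\tan a\big).
\]
Let $d_*$ be the level of length $\delta$ on this curve. Its direction tends to $a$ as $K\to\infty$, so it exceeds $a_4$ for large $K$. Both links are then AWGN links, with one and three nonzero levels. By \eqref{eq:load} and Lemma~\ref{lem}, part (b) holds for any $\gamma$ strictly between $\max\{\rho,\tan\psi/\tan a_3\}$ and $1$, once $K$ is large enough. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Neely} M. J. Neely, ``Energy optimal control for time-varying wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 7, 2006.
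\bibitem{SK} A. Sridharan and C. E. Koksal, ``Energy efficient greedy link scheduling and power control in wireless networks,'' arXiv:1202.4033. Conference version with C. Joo in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{DW} A. Dimakis and J. Walrand, ``Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits,'' \emph{Adv. Appl. Probab.}, vol. 38, no. 2, 2006.
\bibitem{JLS} C. Joo, X. Lin, and N. B. Shroff, ``Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 17, no. 4, 2009.
\bibitem{Birand} B. Birand, M. Chudnovsky, B. Ries, P. Seymour, G. Zussman, and Y. Zwols, ``Analyzing the performance of greedy maximal scheduling via local pooling and graph theory,'' in \emph{Proc. IEEE INFOCOM}, 2010.
\bibitem{LBX} B. Li, C. Boyaci, and Y. Xia, ``Performance guarantee under longest-queue-first schedule in wireless networks,'' arXiv:1107.3199.
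\bibitem{JJS} B. Ji, C. Joo, and N. B. Shroff, ``Delay-based back-pressure scheduling in multihop wireless networks,'' arXiv:1011.5674.
\bibitem{RSS} A. A. Reddy, S. Sanghavi, and S. Shakkottai, ``On the effect of channel fading on greedy scheduling,'' arXiv:1203.1997.
\bibitem{SKfade} A. Sridharan and C. E. Koksal, ``A greedy link scheduler for wireless networks with fading channels,'' arXiv:1203.2024.
\bibitem{LS} X. Lin and N. B. Shroff, ``The impact of imperfect scheduling on cross-layer congestion control in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 14, no. 2, 2006.
\bibitem{LLS} L. Lin, X. Lin, and N. B. Shroff, ``Low-complexity and distributed energy minimization in multihop wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 18, no. 2, 2010.
\bibitem{Meyn} S. Meyn, ``Stability and asymptotic optimality of generalized MaxWeight policies,'' \emph{SIAM J. Control Optim.}, vol. 47, no. 6, 2009.
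\bibitem{GBW} J. Ghaderi, S. Borst, and P. Whiting, ``Queue-based random-access algorithms: Fluid limits and stability issues,'' \emph{Stochastic Systems}, vol. 4, no. 1, 2014.
\bibitem{Dai} J. G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol. 5, no. 1, 1995.
\end{thebibliography}
\end{document}
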